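# Teaching in Polynomial Time: Outright Coding or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Krikis modeled a teacher and a learner who use different programming systems. They showed that, in the limit, the teacher can give essential help to a learner who never runs the teacher's program, and they asked what happens in polynomial time. We show that this kind of teaching disappears. Suppose a teacher with a universal programming system can teach every concept that has a short program in both systems. Then at each problem size, either those concepts can be predicted with no teacher, or the learner's system contains an interpreter for the teacher's. The theorem is unconditional and holds for black-box systems with a mild closure property. For a teacher who uses circuits it yields an exact characterization of teachability. Assuming non-interactive zero-knowledge proofs, the dichotomy persists when the teacher's program agrees with the target on every input, for classes closed under conjunction with a CNF formula. If in addition CNF formulas are hard to predict, then circuits can be efficiently distilled into a class containing them if and only if that class can simulate all circuits.

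**Keywords:** teacher, outright coding, function box, polynomial-time learning, distillation, zero knowledge

## 1. Introduction

A teacher holds a program for a concept, and a learner is to end up with a program of its own. If the two share a programming system, the teacher can simply send its text. This is *outright coding*, and models of teaching usually exclude it by bringing in an adversary (Goldman & Kearns, 1995; Goldman & Mathias, 1996).

Angluin and Krikis (2003) proposed a more natural obstacle. Each party has its own programming system, or *function box*, so the teacher's text may be of no use to the learner. For identification in the limit they obtained what one would hope for. A teacher who supplies only running-time bounds enables the learner to identify every partial recursive function, provided the learner's box is not much slower. No unaided learner can do this. They closed by asking for a polynomial-time counterpart of the theory, and for guidance that is more specific than a time bound without being outright coding.

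In polynomial time the bound is known in advance, so these two questions become one.

> Can a teacher help a learner who can neither learn alone nor simulate the teacher?

The same question arises in *distillation*, where one is given a large model and seeks a simpler one with the same behavior. The simpler class cannot express every large model. The hope is that when it can express the given one, having that model makes the search easier than learning from scratch.

We give negative answers in three settings.

- For partial concepts, the setting of Angluin and Krikis, the answer is no, without any unproved assumption (Theorems 1–4). This holds both for random examples and for arbitrary presentations with a mistake bound.
- For total concepts the teacher can answer membership queries, and this does help with finite automata. Under a standard cryptographic assumption, the answer is again no for classes closed under conjunction with a CNF formula (Theorem 5).
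- Under stronger assumptions, restricting to the uniform distribution does not rescue teaching (Theorem 6).

The basic idea is to give each example two parts, $x$ and $u$, either of which determines the label. The learner's box has a short program that reads $x$. The teacher's program reads $u$ and computes a function that the learner's box cannot simulate. A successful learner is therefore forced to extract the label from $x$, about which the teacher's program says nothing. For total concepts we must also exclude inputs whose two parts disagree. We do this with zero-knowledge proofs, arranged so that they perform none of the teacher's computation for the learner.

Boix-Adserà (2024) formalized distillation and gave efficient algorithms in special cases, following the statistical study of Ben-David and Ben-David (2011). For particular hypothesis classes such as DNF, learning is NP-hard even with membership queries (Alekhnovich et al., 2008; Feldman, 2009). Reductions of that kind can supply a program for the target, but they are tied to the hypothesis class. Ours apply to every closed class that lacks an interpreter, and that exception is necessary.

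The closest predecessor of Theorem 5 is the theorem of Angluin and Kharitonov (1995) that membership queries do not help to predict CNF formulas if one-way functions exist. We borrow their device of checking a certificate with a CNF formula. Their signatures protect only against queries, whereas we must hand over a complete program that is correct everywhere. A recent preprint (arXiv:2612.45912) relates distillation from a server to agnostic learning, again with access by queries. In "white-box learning" (Applebaum, Barak, & Xiao, 2008; Goldberg, Nanashima, & Oliveira, 2026) the learner receives the code that generates examples, rather than code for the concept. Dasgupta et al. (2019) count the examples needed to teach an unknown learner, and Papazov and Flammarion (2025) study time-bound hints in the limit.

Several of our tools are old. Two-part examples appear in co-training (Blum & Mitchell, 1998). Arguments that solving one of two instances is as hard as solving a prescribed one occur in Ko (1983) and Beimel et al. (2014). Lemma 2 is the sampled minimax argument of Lipton and Young (1994).

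## 2. Preliminaries

A *concept* is a partial function $f$ from $\{0,1\}^n$ to $\{0,1\}$, with $n\ge1$. A function *extends* $f$ if it agrees with $f$ on $\mathrm{Dom}(f)$. Given a distribution $D$ on $\mathrm{Dom}(f)$, an *example* is a pair $(x,f(x))$ with $x$ drawn from $D$. The *error* of $h$ is $\Pr_{x\sim D}[h(x)\ne f(x)]$.

We use Hoeffding's inequality in the following form. The mean of $r$ independent variables in an interval of length $c$ deviates from its expectation by $\alpha$ or more, in a given direction, with probability at most $\exp(-2r\alpha^2/c^2)$.

Let $C:\{0,1\}^k\to\{0,1\}$ be nonconstant. A *test* for $C$ is a pair $W=(W_0,W_1)$ of nonempty lists of strings, where $C$ has the value $b$ throughout $W_b$. For $\varphi:\{0,1\}^k\to\{0,1\}$, let $e_b(\varphi)$ be the fraction of $W_b$ on which $\varphi\ne b$. The *score* of $\varphi$ is $e_0(\varphi)+e_1(\varphi)$. The *vote* of $\varphi$ is 1 if $e_0(\varphi)>e_1(\varphi)$, and 0 otherwise. For lists of equal length, this is the majority value of $\varphi$ on the test.

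**Lemma 1.** *If $\varphi$ has score at least $\gamma$ and its vote is not $b$, then $e_b(\varphi)\ge\gamma/2$.*

**Proof:** If the vote is not $b$, then $e_b(\varphi)\ge e_{1-b}(\varphi)$. □

**Lemma 2.** *Let $\Phi$ be a nonempty set of at most $2^s$ Boolean functions on $\{0,1\}^k$, let $C$ be nonconstant, and let $N$ be a positive integer. At least one of the following holds.*

*(a) There is a test for $C$, with lists of length $32N^2(s+1)$, on which every member of $\Phi$ has score at least $1/(4N)$.*

*(b) There is a list of $2N^2k$ members of $\Phi$ such that, at every $u$, at most a fraction $1/N$ of them differ from $C(u)$.*

**Proof:** Consider the game in which one player picks $u$, the other picks $\varphi\in\Phi$, and the first wins if $\varphi(u)\ne C(u)$.

Suppose its value is at most $1/(2N)$. By the minimax theorem, some distribution on $\Phi$ errs with probability at most $1/(2N)$ at every $u$. Draw $2N^2k$ functions from it. For a fixed $u$, condition (b) fails with probability at most $e^{-k}$. Since $2^ke^{-k}<1$, some list satisfies (b).

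Otherwise there is a distribution $\mu$ under which every member of $\Phi$ errs with probability greater than $1/(2N)$. Let $\mu_b$ be $\mu$ conditioned on $C=b$, or any distribution on $C^{-1}(b)$ if that event has probability zero. The errors of each $\varphi$ under $\mu_0$ and $\mu_1$ sum to more than $1/(2N)$. Draw $32N^2(s+1)$ pairs from $\mu_0\times\mu_1$ to form $W$. The score of $\varphi$ is a mean of independent variables in $[0,2]$, so it is below $1/(4N)$ with probability at most $e^{-(s+1)}$. A union bound gives (a). □

## 3. A polynomial-time model

### 3.1. Function boxes

A *function box* is any map $g$ from pairs of binary strings to $\{0,1\}$. We read $g(j,x)$ as the output of program $j$ on input $x$. Programs are thought of as padded to their running time, so that length measures both size and speed. Let $g[n,s]$ be the set of functions on $\{0,1\}^n$ computed by programs of length at most $s$. It has fewer than $2^{s+1}$ members.

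A *substitution* is a map $\rho:\{0,1\}^k\to\{0,1\}^n$ of the form

$$\rho(u)=w_0\,w_1(u_1)\,w_2(u_2)\cdots w_k(u_k),$$

where $w_0$ is a fixed string and, for each $l$, the strings $w_l(0)$ and $w_l(1)$ have equal length. Any of these strings may be empty. Fixing some inputs of a function and adding ignored inputs are both compositions with a substitution.

A box is *closed* if there is a polynomial $a$ such that $h\in g[n,s]$ implies $h\circ\rho\in g[k,a(n+k+s)]$. This asks only that a program exist. A box is *standard* if it is computable in polynomial time and a program for $h\circ\rho$ can be found in polynomial time from $\rho$ and a program for $h$. Decision trees, CNF and DNF formulas, deterministic finite automata, circuits of a fixed depth, formulas, and general circuits all give standard boxes.

For a string $v$ of length at most $N$, let $\bar v$ be $v10\cdots0$, padded to length $N+1$. We denote the teacher's box by $g'$. Its *evaluation function* $E_N$ on $2N+2$ bits is given by

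$$E_N(\bar\imath\,\bar x)=g'(i,x),$$

with value 0 on strings not of this form. The box $g'$ is *universal* if, for large $N$, the function $E_N$ is nonconstant and has a $g'$-program of length polynomial in $N$. The box of circuits is universal.

### 3.2. Teachers and learners

The learner's box is $g$. It is useful to let a third box $t$ specify the targets. The main case is $t=g$.

An *instance of level $N$* consists of a concept $f$ on $n\le N$ bits, a distribution $D$ on its domain, and a program $i$ of length at most $N$, such that

1. $g'(i,\cdot)$ extends $f$, and
2. some member of $t[n,N]$ extends $f$.

The teacher is given $i$. Both parties know $n$ and $N$, read a common tape of independent examples, query their boxes, and exchange arbitrary messages. The learner then outputs a program of $g$. We say that *$t$ is teachable to $g$ from $g'$* if some such protocol runs in polynomial time $p(N)$ and has expected error at most $1/N$ on every instance of every large level $N$. Any inverse-polynomial error can be had by running the protocol at a higher level.

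We may merge the two parties into one algorithm $A$ that receives $i$ and queries both boxes. We clock $A$ so that it halts within $p(N)$ steps on every input, legitimate or not.

Algorithms may be probabilistic and may take polynomially long advice that depends on the level and the boxes. Thus our negative results cover learners who know their boxes well, as well as the naive learners of Angluin and Krikis.

We say that $t$ is *predictable at level $N$ in time $q$* if some algorithm, with time and advice bounded by $q$, does the following. For any $n\le N$, any $f\in t[n,N]$ and any $D$, it reads examples and outputs a circuit with expected error at most $1/N$. The algorithm and the circuit may query the boxes, which is of no consequence when the boxes are standard. The examples are the only information about $f$. If the output is instead a program of $g$, then $t$ is *learnable by $g$* at that level.

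### 3.3. Outright coding

An *interpreter of size $q$ at level $N$* is a nonempty list of at most $q$ programs of $g$, each of length at most $q$, such that at every input of length $2N+2$ at most a fraction $1/N$ of them differ from $E_N$. An interpreter lets the learner's box run all the teacher's programs of that level, whether or not they compute targets.

**Lemma 3.** *If $g$ is standard and has an interpreter of size $q$ at level $N$, then every instance of level $N$ can be taught in time polynomial in $N$ and $q$, with no examples, by sending $i$.*

**Proof:** The learner picks a random program $j$ from the interpreter and outputs a program for $x\mapsto g(j,\bar\imath\,\bar x)$. This is a composition with a substitution. At each $x$ it is wrong with probability at most $1/N$. □

If $g$ can take majorities at polynomial cost, the interpreter can be made a single exact program.

## 4. Removing the teacher

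Our first theorem converts a teaching protocol into an algorithm that attempts two unrelated tasks and succeeds at one. It either learns an unknown concept without a teacher, or finds a way to run a prescribed collection of the teacher's programs.

**Theorem 1.** *Let $t$ and $g'$ be closed, let $g'$ be universal, and suppose $t$ is teachable to $g$ from $g'$. There are a polynomial $\ell$ and an algorithm $B$ with the following properties for all large $N$. Given any test $W$ for $E_N$, and examples of any $f\in t[n,N]$ with $n\le N$, the algorithm runs in time polynomial in $N$ and the size of $W$. It either outputs a circuit, or reports a pair $(j,x)$ with $|j|\le\ell(N)$ and $|x|=n$ such that*

$$u\mapsto g(j,xu)$$

*has score less than $1/(4N)$ on $W$. If a report is counted as error zero, the expected error of $B$ is at most $1/N$.*

**Proof:** Let $A$ be the protocol and $p$ its time bound. Put $k=2N+2$. Define a concept $f^*$ on $n+k$ bits by

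$$f^*(xu)=f(x)\quad\text{if } f(x)=E_N(u),$$

leaving it undefined elsewhere. It is extended by $xu\mapsto f(x)$, which has a polynomially long program in $t$. It is also extended by $xu\mapsto E_N(u)$, which has a polynomially long program $i^*$ in $g'$. The program $i^*$ does not depend on $f$, so we may give it to $B$ as advice. Choose a polynomial $M=M(N)\ge16N^2$ that bounds both program lengths and $n+k$, and put $\ell(N)=p(M)$.

The algorithm $B$ runs $A$ at level $M$ with the program $i^*$. When $A$ needs an example, $B$ draws $(x,y)$, picks $u$ uniformly from $W_y$, and supplies $(xu,y)$. This is a legitimate instance with concept $f^*$.

Let $j$ be the output, and write $\varphi_x(u)=g(j,xu)$. Now $B$ draws $2N$ further inputs $x$ from $D$. If one of them gives $\varphi_x$ a score below $1/(4N)$, it reports $(j,x)$. Otherwise it outputs the circuit that maps $x$ to the vote of $\varphi_x$.

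Fix $j$. Its error on the instance presented to $A$ is

$$\varepsilon=\mathbb E_{x\sim D}\big[e_{f(x)}(\varphi_x)\big].$$

Let $\beta$ be the probability that $\varphi_x$ has score below $1/(4N)$. For any other $x$, Lemma 1 shows that a wrong vote implies $e_{f(x)}(\varphi_x)\ge1/(8N)$. By Markov's inequality the voting circuit has error at most $\beta+8N\varepsilon$. It is output with probability $(1-\beta)^{2N}$, and $\beta(1-\beta)^{2N}\le1/(2N)$. Since $\mathbb E[\varepsilon]\le1/M$, the expected error of $B$ is at most $1/(2N)+8N/M\le1/N$. □

The length bound on a reported pair does not depend on $W$. Hence if $W$ is a large sample of the teacher's programs and inputs, Occam's razor (Blumer et al., 1987) shows that the pair also interprets fresh ones from the same source. So even a learner who knows nothing about its box can use the protocol to find an approximate interpreter, given examples of a concept that it cannot predict alone.

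**Theorem 2.** *Let $t$, $g$ and $g'$ be closed, let $g'$ be universal, and suppose $t$ is teachable to $g$ from $g'$. There is a polynomial $q$ such that at every large level $N$, either $t$ is predictable in time $q(N)$ or $g$ has an interpreter of size $q(N)$.*

**Proof:** Since $g$ is closed, there is a polynomial $S=S(N)$ such that every function $u\mapsto g(j,xu)$ with $|j|\le\ell(N)$ and $|x|\le N$ lies in $\Phi=g[2N+2,S]$. Apply Lemma 2 to $\Phi$ and $E_N$. Case (b) is an interpreter. In case (a), give the test to $B$ as advice. Then $B$ can never report a pair, so it predicts $t$. □

Universality serves only to gather all the teacher's programs into one. Without it, the same proof applies to each nonconstant $C\in g'[k,N]$, $k\le N$, in place of $E_N$. Either $t$ is predictable, or every such $C$ is simulated as in Lemma 2(b). This is a polynomial analog of Theorem 3 of Angluin and Krikis, which derives a bound on the relative speed of the boxes from teachability.

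For a teacher who uses circuits, the first alternative can be strengthened until the condition is also sufficient.

**Theorem 3.** *Let $t$ be closed and $g$ standard. Then $t$ is teachable to $g$ from circuits if and only if there is a polynomial $q$ such that at every large level $N$, either $t$ is learnable by $g$ in time $q(N)$ or $g$ has an interpreter for circuits of size $q(N)$.*

**Proof:** Sufficiency follows by ignoring the teacher or by Lemma 3. For necessity, by Theorem 2 it is enough to turn a predictor at level $N$ into a learner that outputs programs of $g$. The learner will build a circuit by boosting (Schapire, 1990; Freund, 1995) and then act as its own teacher.

Draw a sample $Z$ of size $z\le2^N$, to be fixed below, and give each entry weight 1. Perform $r=6N+1$ rounds. In each round, run the predictor on the weighted sample until it returns a circuit of weighted error at most $1/4$, and double the weights of the entries that this circuit gets wrong. For $N\ge8$ each attempt succeeds with probability at least $1/2$. We allow $N$ attempts per round, so the probability of any failure is at most $r2^{-N}$.

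The final total weight is at most $2^N(5/4)^r<2^{r/2}$. Hence no entry is misclassified in half the rounds, and the majority $P$ of the $r$ circuits is consistent with $Z$. Since the boxes are standard, $P$ can be written as an ordinary circuit. Its description length is at most a polynomial $M=M(N)\ge4N$ that does not depend on $z$.

Run the protocol at level $M$ on the concept $f$ restricted to $Z$, with the uniform distribution on $Z$ and with $P$ as the teacher's program. The output has length at most $p(M)$ and expected error at most $1/(4N)$ on $Z$.

Now take $z=8N^2(p(M)+N+1)$, which is at most $2^N$ for large $N$. By Hoeffding's inequality and a union bound, except with probability $e^{-N}$, no program of length at most $p(M)$ has true error exceeding its error on $Z$ by more than $1/(4N)$. The expected true error is therefore at most $1/(2N)+e^{-N}+r2^{-N}\le1/N$. □

**Corollary 1.** *Let $g$ be the box of decision trees, DNF formulas, CNF formulas, AND/OR/NOT circuits of a fixed depth, or deterministic finite automata. A closed box $t$ is teachable to $g$ from circuits if and only if it is learnable by $g$ in polynomial time with no teacher.*

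**Proof:** Fix the teacher's program in an interpreter and average over the list. This gives a program of polynomial length that agrees with parity, or with inner product modulo 2, on a fraction $1-1/N$ of the inputs of some length $N^{\Omega(1)}$. For large $N$ this is impossible for parity and the first four boxes (Håstad, 2014). It is impossible for inner product and automata, because an automaton with $Q$ states gives a communication protocol with $O(\log Q)$ bits (Chor & Goldreich, 1988). □

When the learner's box cannot even correlate with the teacher's function, the reduction loses almost nothing.

**Corollary 2.** *Let $F$ be a class of functions on $n$ bits, and let $C$ be a function on $k$ bits that takes each value equally often. Fix a teacher's program for $xu\mapsto C(u)$. Suppose a protocol of any running time uses $m$ examples and has expected error at most $\varepsilon$ on every concept extended both by this program and by $xu\mapsto f(x)$ for some $f\in F$. Suppose also that, for every possible output $h$ and every $x$, the function $u\mapsto h(xu)$ agrees with $C$ on at most a fraction $1/2+\eta$ of its inputs. Then one run of the protocol learns $F$ with no teacher, from $m$ examples, with expected error at most $\varepsilon+\eta$. The hypothesis is a restriction of the protocol's output.*

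**Proof:** Run the protocol as in Theorem 1, with $W_b=C^{-1}(b)$. Output $x\mapsto h(xu)$ for one uniformly random $u$. Each $\varphi_x(u)=h(xu)$ has score at least $1-2\eta$. So if $f(x)=b$, then

$$\Pr_u[\varphi_x(u)\ne b]=\tfrac12\big(e_b(\varphi_x)+1-e_{1-b}(\varphi_x)\big)\le e_b(\varphi_x)+\eta.$$

Take expectations. □

For circuits of depth $d$ and size $S$, we may take $C$ to be the parity of $O((\log S)^{d-1}\log(1/\eta))$ bits (Håstad, 2014). Apart from these few extra variables, the teacher saves neither time nor examples.

Random examples are not essential either. Following Littlestone (1988), let the examples arrive in any order. The learner must commit to a program before either party sees the next example. Say that $t$ is *teachable online* if a deterministic protocol makes at most $p(N)$ mistakes on every instance of level $N$, with the time per example and the length of each conjecture also bounded by a polynomial $p(N)$.

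**Theorem 4.** *Let $t$, $g$ and $g'$ be closed, let $g'$ be universal, and suppose $t$ is teachable online. There is a polynomial $q$ such that at every large level $N$, either $g$ has an interpreter of size $q(N)$, or every $f\in t[n,N]$ with $n\le N$ can be predicted online with no teacher, in time $q(N)$ per example and with at most $q(N)$ mistakes.*

**Proof:** Use $f^*$, $i^*$, $M$ and $\Phi$ from Theorems 1 and 2, and assume case (a) of Lemma 2. Start the protocol at level $M$ with $i^*$, and let $j$ be its current conjecture.

On input $x$, search the test for a string $u$ with $g(j,xu)\ne E_N(u)$. One exists because the score is positive. Predict $g(j,xu)$. If the prediction is right, do nothing. If it is wrong, then $f(x)=E_N(u)$, so $(xu,f(x))$ is an example of $f^*$ on which $j$ errs. Pass it to the protocol. Each of our mistakes causes a mistake of the protocol, so there are at most $p(M)$. □

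## 5. Does an equivalent program help?

In Section 4 the teacher's program and the target program agree only on the domain of the concept. Call an instance *total* if that domain is all of $\{0,1\}^n$, so that the two programs are equivalent. Say that $t$ is *totally teachable* if some protocol succeeds on the total instances.

This promise does make room for teaching. Let $t=g$ be the box of deterministic finite automata. The teacher can use its program to answer membership queries, rejecting strings of the wrong length, and the learner can run the algorithm of Angluin (1987). Yet automata have no interpreter for circuits, and they are not predictable if RSA is secure (Kearns & Valiant, 1994). A whole program reveals more than the answers to queries, so we ask the following.

> Can an equivalent program help with classes, such as CNF formulas, for which membership queries do not?

We show that it cannot, unless outright coding is possible.

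### 5.1. The assumption

A standard box is *guarded* if a program for $h\wedge V$ can be found in polynomial time from a program for $h$ and a 3-CNF formula $V$. CNF formulas, intersections of halfspaces, formulas, and circuits are guarded.

Below, $N$ is the security parameter and all algorithms run in polynomial time. *Indistinguishable* means that every polynomial-size family of circuits has negligible advantage.

**Assumption Z.** The following exist.

1. *A commitment scheme with a public key $K$.* Except with negligible probability, $K$ is *binding*: no string is a commitment to two different values. Given $K$, commitments to any sequence of strings are indistinguishable from commitments to all-zero strings of the same lengths.

2. *For each NP relation, a non-interactive zero-knowledge proof system with a reference string $\sigma$.* The verifier is deterministic and accepts all honest proofs. Except with negligible probability, $\sigma$ is *sound*: no false statement has an accepted proof. A simulator can generate $\sigma$ together with a trapdoor, and can generate a proof from the trapdoor, a statement, and fresh coins. The real and simulated systems are indistinguishable to an adversary who sees $\sigma$ and adaptively requests proofs of statements for which it supplies witnesses.

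Both follow from the decisional linear assumption (Groth, Ostrovsky, & Sahai, 2012). We pad commitments and proofs, real or simulated, so that their lengths depend only on $N$ and the length of the value or statement.

### 5.2. The dichotomy for total concepts

**Theorem 5.** *Assume Z. Let $t$, $g$ and $g'$ be standard, let $t$ and $g'$ be guarded, and let $g'$ be universal. Suppose $t$ is totally teachable to $g$ from $g'$. There is a polynomial $q$ such that at every large level $N$, either $t$ is predictable in time $q(N)$ or $g$ has an interpreter of size $q(N)$.*

It is tempting to attach to $xu$ a single proof that $f(x)=E_N(u)$. But the proof and the record of its verification would be complicated functions of $u$, and they might make $E_N(u)$ easy for the learner's box. We therefore prove the equation about commitments, and connect each commitment separately to one bit of $u$.

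**Proof:** Put $k=2N+2$. Let $f\in t[n,N]$, with $n\le N$, have the program $j_0$ of length at most $N$.

*The total concept.* Generate $K$ and $\sigma$, and let $d$ be a commitment to $\bar\jmath_0$. We use two kinds of statement, with $N$ and $K$ understood.

- $\mathrm{Main}(d,x,c_1,\dots,c_k)$ says that there are $j$ and $u$ such that $d$ commits to $\bar\jmath$, each $c_l$ commits to $u_l$, and $t(j,x)=E_N(u)$.
- $\mathrm{Bit}(c,b)$ says that $c$ commits to the bit $b$.

Since $t$ and $g'$ are computable in polynomial time, the true statements form a language in NP. The inputs of the new concept are strings

$$z=\big(x\;c_1\cdots c_k\;\pi_0\;w_0\big)\,\big(u_1\,\pi_1\,w_1\big)\cdots\big(u_k\,\pi_k\,w_k\big).\tag{1}$$

Here $\pi_0$ is an alleged proof of $\mathrm{Main}(d,x,c_1,\dots,c_k)$, and for $l\ge1$ the string $\pi_l$ is an alleged proof of $\mathrm{Bit}(c_l,u_l)$. Write each of the $k+1$ verifications as a separate circuit of fan-in two, with $K$, $\sigma$ and $d$ built in. The string $w_l$ has one bit for each gate of the $l$th circuit.

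Let $V(z)$ be the usual 3-CNF formula stating that all these gate values are correct and that all the circuits accept. It can be constructed in polynomial time from $K$, $\sigma$ and $d$.

Suppose $K$ is binding and $\sigma$ is sound. If $V(z)=1$, all $k+1$ statements are true. By binding, the values $j$ and $u$ in the main statement are $j_0$ and the bits displayed in (1). Thus $f(x)=E_N(u)$. It follows that

$$f(x)\wedge V(z)=E_N(u)\wedge V(z)\quad\text{for every }z.\tag{2}$$

The left side has a polynomially long program in $t$. A program $i^*$ in $g'$ for the right side can be constructed in polynomial time from $V$ and a fixed program for $E_N$. Choose a polynomial $M=M(N)\ge16N^2$ that bounds $|z|$ and both program lengths.

Let $A$ be the protocol and $p$ its time bound. Choose a polynomial $S=S(N)$ such that $\Phi=g[k,S]$ contains every composition of a member of $g[|z|,p(M)]$ with a substitution on $k$ bits. Apply Lemma 2 to $\Phi$ and $E_N$. Case (b) gives an interpreter, so assume that we have a test $W$ as in case (a).

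*Three experiments.* In Experiment 0, generate $K$, $\sigma$, $d$ and $i^*$ as above. To make an example, draw $(x,y)$ from $f$ and $D$, and draw $u$ uniformly from $W_y$. Commit to the bits of $u$, compute honest proofs and the gate values, and form $(z,y)$. Run $A$ at level $M$ with $i^*$ and such examples, obtaining a program $j$. Make one more example $(z,y)$, and say that the experiment *fails* if $g(j,z)\ne y$.

Every example satisfies $V(z)=1$. When $K$ is binding and $\sigma$ is sound, (2) shows that $A$ has been given a total instance. So Experiment 0 fails with probability at most $1/M$ plus a negligible term.

Experiment 1 is the same, except that $\sigma$ and all proofs come from the simulator. Experiment 2 is the same as Experiment 1, except that $d$ and all the $c_l$ are commitments to zeros. In both, the displayed bits $u_l$ and the labels are chosen as before, and the gate values are computed by running the verification circuits.

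Consecutive experiments have negligibly different failure probabilities. To see this, fix the at most $p(M)+1$ triples $(x,y,u)$, which are independent of all the cryptographic coins. Build them and $j_0$ into the distinguisher. For Experiments 0 and 1, the distinguisher makes the commitments itself, so it has witnesses for all the proofs it requests. For Experiments 1 and 2, it receives $K$ and the commitments and runs the simulator, so it needs no openings. Both distinguishers have polynomial size. The negligible bounds are uniform in the fixed data, since we may choose the worst data for each $N$.

Hence Experiment 2 fails with probability at most $1/M+\nu(N)$, where $\nu$ is negligible and independent of $n$, $f$ and $D$.

*The predictor.* Experiment 2 does not use $j_0$, so it can be carried out from examples of $f$ alone. Let $\omega$ be the coins used for the commitments and simulated proofs in its last example, and write that example's input as $z(x,u;\omega)$.

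Fix the setup, $x$ and $\omega$. The commitments are to zeros, so the first group in (1) does not depend on $u$. The group $u_l\pi_lw_l$ depends on $u$ only through $u_l$, and it has a fixed length. Therefore $u\mapsto z(x,u;\omega)$ is a substitution, and

$$\varphi_{x,\omega}(u)=g\big(j,z(x,u;\omega)\big)$$

belongs to $\Phi$. Its score on $W$ is at least $1/(4N)$.

The predictor runs Experiment 2 to obtain $j$, picks $\omega$, and outputs a circuit that maps $x$ to the vote of $\varphi_{x,\omega}$. This circuit contains the trapdoor and $W$, and has polynomial size. The failure probability of Experiment 2 is exactly $\mathbb E[e_{f(x)}(\varphi_{x,\omega})]$. By Lemma 1 and Markov's inequality, the expected error of the predictor is at most

$$8N\big(1/M+\nu(N)\big)\le 1/N$$

for large $N$. □

Say that CNF is *hard* if, for every polynomial $q$, it is predictable in time $q(N)$ at only finitely many levels. Daniely and Vardi (2021) derive hardness of predicting such formulas from local pseudorandom generators with polynomial stretch.

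**Corollary 3.** *Assume Z and that CNF is hard. Let $g$ be a standard box in which every CNF formula has a program of polynomially related length, and let the teacher use circuits. The following are equivalent.*

1. *CNF is totally teachable to $g$.*
2. *$g$ is totally teachable to $g$.*
3. *$g$ is teachable to $g$.*
4. *$g$ has interpreters for circuits of polynomial size at all large levels.*

**Proof:** Lemma 3 shows that (4) implies (3), and (3) plainly implies (2). Running the protocol at a polynomially higher level gives (1) from (2). Theorem 5, with $t$ the box of CNF formulas, gives (4) from (1). □

By complementing outputs, the same holds with DNF in place of CNF.

**Corollary 4.** *Under the same assumptions, CNF is not totally teachable from circuits to AND/OR/NOT circuits of any fixed depth. It is totally teachable from circuits to formulas if and only if all circuits have equivalent formulas of polynomially related size.*

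**Proof:** For the first claim, combine Theorem 5 with the absence of an interpreter shown in Corollary 1. For the second, the majority of an interpreter is a polynomial-size formula for $E_N$. Conversely, such a formula is an interpreter. □

## 6. The uniform distribution

The preceding proofs construct special distributions. When the learner's box contains suitable pseudorandom functions, this too can be avoided.

**Assumption O.** There is a constant $0<\delta\le1$ for which the following exist. In each case, circuits of size polynomial in the security parameter $\lambda$ have advantage at most $2^{-\lambda^\delta}$ for large $\lambda$.

1. *An indistinguishability obfuscator.* This probabilistic polynomial-time algorithm maps each circuit to an equivalent one. Its outputs on two equivalent circuits of the same size cannot be distinguished.

2. *A puncturable pseudorandom function.* For $n\le\lambda$, a random key $\kappa$ specifies $F_\kappa:\{0,1\}^n\to\{0,1\}$. For each $v$ there is a punctured key that computes $F_\kappa$ everywhere except at $v$. Given this key, $F_\kappa(v)$ cannot be distinguished from a random bit. All operations take polynomial time.

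**Theorem 6.** *Assume O. Let $g$ be a standard box in which programs for $F_\kappa$, and for the exclusive-or of two given programs, can be found in polynomial time. Then $g$ is totally teachable to $g$ from circuits under the uniform distribution if and only if a polynomial-time algorithm translates every circuit of description length and input length at most $N$ into a program of $g$ with expected error at most $1/N$ under that distribution.*

Thus a learner who can handle the circuits that have short equivalents in its box can handle all circuits. Puncturable functions of low depth have been built from lattice assumptions (Brakerski & Vaikuntanathan, 2015), so the hypothesis is plausible for boxes of shallow circuits. The proof is in the Appendix.

## 7. Discussion

In the limit, a teacher can convey a time bound, and this is essential help. Theorems 2–4 show that once a polynomial bound is known, a teacher who must handle all common concepts can make an unpredictable class learnable only if outright coding is available. Running times, traces, intermediate concepts, and efficiently chosen curricula are all covered, since the teacher could compute each of them from its program and the examples. Theorem 5 shows that promising exact equivalence does not change this for guarded classes.

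The results have three limits. They are worst-case over the teacher's programs, so a promise about a program's internal structure, such as the one used by Boix-Adserà (2024), can escape them. They concern efficient teachers, since an unbounded teacher who knows the learner's box can find the learner's program itself. Finally, Theorems 5 and 6 depend on cryptographic assumptions, which we do not know how to remove.

The remaining territory is that of total concepts from classes that are not guarded. There finite automata can be taught by means of membership queries. It would be interesting to find a natural class that can be taught from an arbitrary equivalent circuit, but neither by membership queries nor by an interpreter.

## Appendix

We prove Theorem 6. The input-by-input hybrid argument is that of Canetti et al. (2015). Lombardi and Vaikuntanathan (2022) use it, as we do, to hide a shift of a pseudorandom function.

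A translator is itself a teaching protocol. Conversely, let $A$ be a protocol, and let $C$ be a circuit of description length at most $N$ on $n\le N$ bits. Put $\lambda=\lceil(2N)^{1/\delta}\rceil$, and identify inputs with integers. For $0\le v\le2^n$ define

$$P_v(x)=F_\kappa(x)\oplus\big(C(x)\wedge[x<v]\big).$$

For $v<2^n$, let $R_{v,b}$ output $b$ at $v$ and compute $P_v$ elsewhere using the key punctured at $v$. Pad all these circuits to a common polynomial size.

The circuit $P_v$ is equivalent to $R_{v,b}$ with $b=F_\kappa(v)$, and $P_{v+1}$ is equivalent to $R_{v,b}$ with $b=F_\kappa(v)\oplus C(v)$. Given the punctured key, each of these two bits is indistinguishable from a random bit. So the obfuscations of $P_v$ and $P_{v+1}$ can be distinguished with advantage at most $4\cdot2^{-2N}$. Summing over $v$, the obfuscations of $P_0=F_\kappa$ and $P_{2^n}=F_\kappa\oplus C$ can be distinguished with advantage at most $2^{2-N}$.

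Choose a polynomial $M\ge2N$ that bounds the lengths of the obfuscations and of a $g$-program for $F_\kappa$. Consider the following distinguisher. Given a circuit $Q$, it runs $A$ at level $M$ with $Q$ as the teacher's program and with uniform examples labeled by $Q$. It accepts if the output disagrees with $Q$ on a fresh uniform input.

An obfuscation of $P_0$ gives a total instance, so it is accepted with probability at most $1/M$. Hence an obfuscation of $P_{2^n}$ is accepted with probability at most $1/M+2^{2-N}\le1/N$ for large $N$.

The translator chooses $\kappa$, runs $A$ in this way on an obfuscation of $P_{2^n}$, and outputs the exclusive-or of the result with a program for $F_\kappa$. Its expected error with respect to $C$ is at most $1/N$. □
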